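# Qualification-free sequential multiplier rules for convex composite programming on geodesic and Wasserstein spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boţ, Grad and Wanka characterized the solutions of a convex composed problem on a reflexive Banach space by sequences of multipliers, without a constraint qualification. We show that the decision space need not be linear. Once the norm of a subgradient is replaced by the metric slope, their characterization holds on every complete metric space that carries an interpolation and is reflexive in a metric sense. We assume that the distance is locally convex or that the data take values in finite-dimensional spaces. The first case includes complete CAT(0) spaces, complete Riemannian manifolds and the Wasserstein space with generalized geodesics. The second includes all proper geodesic spaces and the Wasserstein space with ordinary geodesics. The conclusion is also stronger in the Banach case: the multipliers can be chosen asymptotically aligned with the constraint violations, with norms tending to the least norm of a KKT multiplier. An application to vector optimization is given.

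*Key words and phrases.* Sequential optimality conditions, convex composed problems, metric slope, geodesic convexity, efficient solutions.

## 1. Introduction

A solution of a convex program need not admit Lagrange multipliers. Sequential optimality conditions replace the missing multiplier by a sequence of multipliers attached to nearby points, and so characterize solutions without a constraint qualification. They go back to Thibault [20] and were developed, among others, in [14] and [6].

Our starting point is the problem

$$(P_s)\qquad \inf_{\substack{x\in M\\ G(x)\in -C}} s(F(x)),$$

where $F$ and $G$ are cone-convex functions with values in ordered Banach spaces $Y$ and $Z$, and $s$ is convex and increasing. Boţ, Grad and Wanka [7, Theorem 3.3] characterized its solutions when $x$ ranges over a reflexive Banach space $X$. Later work treated approximate subdifferentials [13], multi-composed vector functions [9] and smooth nonconvex problems [5], always on Banach spaces. Sequential necessary conditions for smooth problems with finitely many constraints on Riemannian manifolds appear in [21].

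Many problems are convex only along the geodesics of a curved space, for instance a tree space or a space of probability measures [1, 2]. There $X$ has no dual space, and the conjugate duality behind [7] is unavailable. Our main result, Theorem 3.5, improves [7, Theorem 3.3] in three ways.

First, $X$ may be any complete metric space with an interpolation that is reflexive in the sense of Section 2. We keep the closedness assumptions of [7], the exact subgradients of $s$ and the exact complementarity. If the distance is locally convex, $Y$ and $Z$ are arbitrary Banach spaces. If $Y$ and $Z$ are finite-dimensional, no convexity of the distance and no curvature bound is needed. We know of no earlier necessary and sufficient rule without a constraint qualification in this setting.

Second, the sequences can be chosen with additional properties, also when $X$ is a reflexive Banach space. The multipliers are asymptotically aligned with the constraint violations, and the violations yield a corresponding decrease of the objective. The norms of the multipliers tend to the least norm of a KKT multiplier, or to $+\infty$ if there is none.

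Third, we determine what the conditions characterize when $X$ is not reflexive, namely the solutions that are stable under small perturbations.

Several ingredients come from earlier work. The perturbation function and the last estimate in the proof of Theorem 3.5 are from [7]. Our interpolations are modelled on Takahashi's convex structures [19] and on the curves with a base point in [1]. Metric reflexivity is a variant of a property used in fixed point theory [15]. Stability is a form of the uniform infimum condition discussed with slopes in [16] and [12]. The additional properties of the multipliers, and the quadratic penalty producing them, follow the finite-dimensional theory of informative multipliers of Bertsekas, Ozdaglar and Tseng [4].

The step that replaces duality is Lemma 3.4. In any geodesic space the distance is convex up to the factor 3, and Helly's theorem bounds the number of times this factor is incurred.

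Section 2 introduces the metric notions. Section 3 contains the main theorem, its special cases and a converse concerning reflexivity. Section 4 deals with vector optimization.

## 2. Preliminaries

Let $Y$ be a real Banach space ordered by a nonempty closed convex cone $K$, with order $\le_K$ and dual cone $K^+$. As in [7], we adjoin a greatest element $\infty_Y$, write $Y^\bullet=Y\cup\{\infty_Y\}$, and put $\langle y^*,\infty_Y\rangle=+\infty$ for all $y^*\in K^+$.

Let $(X,d)$ be a metric space. For $F:X\to Y^\bullet$ we set $\operatorname{dom}F=F^{-1}(Y)$ and $(y^*F)=\langle y^*,F(\cdot)\rangle$. The function $F$ is *star $K$-lower semicontinuous* if $(y^*F)$ is lower semicontinuous for each $y^*\in K^+$. It is *$K$-epi closed* if $\operatorname{epi}_KF=\{(x,y)\in X\times Y:F(x)\le_K y\}$ is closed. We write $\delta_M$ for the indicator function of a set $M$ and $\partial$ for the convex subdifferential.

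The *slope* of $f:X\to\mathbb R\cup\{+\infty\}$ at $x\in\operatorname{dom}f$ is

$$|\nabla f|(x)=\limsup_{u\to x,\ u\ne x}\frac{\max\{f(x)-f(u),0\}}{d(u,x)},$$

with the value $0$ at isolated points.

**Definition 2.1.** An *interpolation* on $X$ assigns to all $o,x_0,x_1\in X$ and $t\in(0,1)$ a point $[x_0,x_1]^o_t\in X$ such that

$$d([o,x_1]^o_t,o)\le t\,d(x_1,o),\tag{1}$$

$$d([x_0,x_1]^o_t,o)\le 3\big((1-t)d(x_0,o)+t\,d(x_1,o)\big).\tag{2}$$

We say that the *distance is locally convex* if each $o$ has a radius $\rho>0$ such that (2) holds with 1 in place of 3 whenever $d(x_0,o),d(x_1,o)\le\rho$.

Every geodesic space has an interpolation. Choose a constant speed minimizing geodesic $t\mapsto x_t$ for each pair $x_0,x_1$, and put $[x_0,x_1]^o_t=x_t$. Then (1) is clear. For $t\le1/2$,

$$d(x_t,o)\le d(x_0,o)+t\,d(x_0,x_1)\le(1+t)d(x_0,o)+t\,d(x_1,o),$$

and $1+t\le3(1-t)$. The case $t\ge1/2$ is symmetric, so (2) holds.

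**Definition 2.2.** Let $X$ carry an interpolation. A set $M\subseteq X$ is *convex* if $[x_0,x_1]^o_t\in M$ for all $x_0,x_1\in M$, $o\in X$ and $t\in(0,1)$. A function $F:X\to Y^\bullet$ is *$K$-convex* if

$$F([x_0,x_1]^o_t)\le_K(1-t)F(x_0)+tF(x_1)$$

for all $x_0,x_1\in\operatorname{dom}F$ and all $o,t$. For $Y=\mathbb R$ and $K=\mathbb R_+$ we just say *convex*. The space $X$ is *reflexive* if $\bigcap_k\operatorname{cl}D_k\ne\emptyset$ for every decreasing sequence of convex sets $D_k$ that all meet one bounded set.

**Lemma 2.3.** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, $x\in\operatorname{dom}f$ and $\sigma\ge0$. Then $|\nabla f|(x)\le\sigma$ if and only if $f(u)\ge f(x)-\sigma d(u,x)$ for all $u\in X$.*

*Proof.* Sufficiency is clear. If $f(u)<f(x)$, the points $u_t=[x,u]^x_t$ satisfy $f(x)-f(u_t)\ge t(f(x)-f(u))>0$ and $d(u_t,x)\le t\,d(u,x)$. Letting $t\downarrow0$ gives $|\nabla f|(x)\ge(f(x)-f(u))/d(u,x)$. $\square$

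For a separable Hilbert space $H$, let $\mathcal P_2(H)$ be the space of Borel probability measures with finite second moment. It is complete for the quadratic Wasserstein distance [1, Chapter 7].

A *generalized geodesic* from $\nu_0$ to $\nu_1$ with base $o$ is the curve of laws of $(1-t)U_0+tU_1$, where $U,U_0,U_1$ have laws $o,\nu_0,\nu_1$ and both $(U,U_0)$ and $(U,U_1)$ are optimal couplings [1, Section 9.2]. Ordinary geodesics are the curves of laws of $(1-t)U_0+tU_1$ with $(U_0,U_1)$ optimal.

**Proposition 2.4.** *The following spaces are complete and reflexive. In (i)–(iv) the distance is locally convex.*

*(i) Reflexive Banach spaces, with line segments.*

*(ii) Complete CAT(0) spaces, with geodesics.*

*(iii) Complete connected finite-dimensional Riemannian manifolds, with any choice of minimizing geodesics.*

*(iv) $\mathcal P_2(H)$, with any choice of generalized geodesics.*

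*(v) Proper geodesic spaces (closed balls are compact), with any choice of geodesics.*

*(vi) $\mathcal P_2(H)$, with any choice of geodesics.*

*Proof.* In (i) and (iv), the triangle inequality in $X$ and in $L^2$, respectively, gives (2) with constant 1, and hence (1). In (ii) the distance to a point is convex along geodesics, and in (iii) this holds in a small ball around the point [8, Chapters II.1 and II.2].

Let $(D_k)$ be as in Definition 2.2. In (i), (iii) and (v), take a bounded sequence $x_k\in D_k$. It has a cluster point, in the weak topology in case (i), and this point lies in every $\operatorname{cl}D_k$.

In the remaining cases there is a point $o$ such that, for all $x_0,x_1$,

$$d([x_0,x_1]^o_{1/2},o)^2\le\tfrac12d(x_0,o)^2+\tfrac12d(x_1,o)^2-\tfrac14d(x_0,x_1)^2 .$$

In (ii) any point will do. In (iv) and (vi), take the Dirac measure at $0$ and apply the parallelogram identity to $U_0,U_1$.

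The numbers $\rho_k=\operatorname{dist}(o,D_k)$ increase to a finite limit. Choose $x_k\in D_k$ with $d(x_k,o)^2\le\rho_k^2+1/k$. For $l\ge k$ we have $[x_k,x_l]^o_{1/2}\in D_k$, so

$$\tfrac14d(x_k,x_l)^2\le\tfrac12(\rho_l^2-\rho_k^2)+1/k.$$

Thus $(x_k)$ converges, and its limit lies in every $\operatorname{cl}D_k$. $\square$

We use two classical theorems.

*Ekeland's principle* [11]. If $h$ is proper, lower semicontinuous and bounded below on a complete metric space, and $\eta>0$, there is a point $\bar e$ with $h(\bar e)\le\inf h+\eta$ that minimizes $h+\eta\,d(\cdot,\bar e)$.

*Helly's theorem* [18, Section 21]. A family of compact convex subsets of $\mathbb R^m$ has a common point if any $m+1$ of them have one.

## 3. Sequential Optimality Conditions for Convex Composed Problems on Metric Spaces

Throughout this section $X$ is a complete metric space with an interpolation. The Banach spaces $Y$ and $Z$ are ordered by nonempty closed convex cones $K$ and $C$. The data of $(P_s)$ satisfy the following assumptions:

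- $M\subseteq X$ is closed and convex;
- $F:X\to Y^\bullet$ is $K$-convex and star $K$-lower semicontinuous;
- $G:X\to Z^\bullet$ is $C$-convex and $C$-epi closed;
- $s:Y\to\mathbb R\cup\{+\infty\}$ is proper, convex, lower semicontinuous and $K$-increasing, with $s(\infty_Y)=+\infty$.

We fix $a\in M\cap G^{-1}(-C)$ with $v:=s(F(a))<+\infty$, and put $D=M\cap\operatorname{dom}F\cap\operatorname{dom}G$. Our additional hypothesis is

**(H)** *The distance of $X$ is locally convex, or $Y$ and $Z$ are finite-dimensional.*

Give $W=Y\times Z$ the sum norm, so that $W^*$ carries the maximum norm. For $w=(p,q)\in W$ define

$$\Phi(x,w)=\begin{cases}s(F(x)-p),&x\in M,\ G(x)-q\in-C,\\+\infty,&\text{otherwise.}\end{cases}$$

Then $(P_s)$ consists in minimizing $\Phi(\cdot,0)$. For $w^*=(y^*,z^*)\in K^+\times C^+$ we use the convex Lagrangian

$$L_{w^*}=(y^*F)+(z^*G)+\delta_M,$$

whose domain is $D$.

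**Lemma 3.1.** *The function $\Phi$ is lower semicontinuous, and for all $o\in X$ and $t\in(0,1)$,*

$$\Phi\big([x_0,x_1]^o_t,(1-t)w_0+tw_1\big)\le(1-t)\Phi(x_0,w_0)+t\Phi(x_1,w_1).\tag{3}$$

*Proof.* Inequality (3) follows from the convexity of the data and the monotonicity of $s$. Monotonicity also gives $\operatorname{dom}s^*\subseteq K^+$, where $s^*$ is the conjugate of $s$. By the Fenchel–Moreau theorem,

$$\Phi(x,w)=\sup_{y^*\in\operatorname{dom}s^*}\{(y^*F)(x)-\langle y^*,p\rangle-s^*(y^*)\}+\delta_M(x)+\delta_{\operatorname{epi}_CG}(x,q).$$

Each of the three terms is lower semicontinuous. $\square$

**Lemma 3.2.** *Let $(x,y,z)\in D\times\operatorname{dom}s\times(-C)$, $w=(F(x)-y,G(x)-z)$, $w^*=(y^*,z^*)\in W^*$ and $\sigma\ge0$. Then*

$$\Phi(x',w')+\langle w^*,w'-w\rangle+\sigma d(x',x)\ge s(y)\quad\forall(x',w')\in X\times W\tag{4}$$

*if and only if $w^*\in K^+\times C^+$, $y^*\in\partial s(y)$, $\langle z^*,z\rangle=0$ and $|\nabla L_{w^*}|(x)\le\sigma$.*

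*Proof.* The points of $\operatorname{dom}\Phi$ are exactly those of the form $(x',F(x')-y',G(x')-z')$ with $(x',y',z')\in D\times\operatorname{dom}s\times(-C)$. At such a point, the left side of (4) minus the right side equals

$$\big[s(y')-s(y)-\langle y^*,y'-y\rangle\big]+\big[\langle z^*,z-z'\rangle\big]+\big[\ell(x')-\ell(x)+\sigma d(x',x)\big],$$

where $\ell=\langle y^*,F\rangle+\langle z^*,G\rangle$ on $D$. The brackets depend on separate variables and vanish at $y$, $z$ and $x$, respectively. So (4) holds exactly when each bracket is nonnegative.

For the first bracket this means $y^*\in\partial s(y)$, which forces $y^*\in K^+$. For the second it means $z^*\in C^+$ and $\langle z^*,z\rangle=0$. For the third, apply Lemma 2.3. $\square$

A *KKT multiplier* at $a$ is a pair $w^*=(y^*,z^*)\in K^+\times C^+$ with $y^*\in\partial s(F(a))$, $\langle z^*,G(a)\rangle=0$ and $|\nabla L_{w^*}|(a)=0$. By Lemma 3.2 this is equivalent to

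$$\Phi(x,w)+\langle w^*,w\rangle\ge v\quad\forall(x,w).$$

Let $\Lambda\in[0,+\infty]$ be the infimum of the norms of the KKT multipliers, with $\inf\emptyset=+\infty$. A finite infimum is attained, by weak\* compactness.

We call $a$ *stable* if $\liminf_k\Phi(x_k,w_k)\ge v$ whenever $(x_k)$ is bounded and $w_k\to0$. Constant sequences show that a stable point is optimal.

**Lemma 3.3.** *(i) If $X$ is reflexive and $a$ is optimal, then $a$ is stable.*

*(ii) If $a$ is stable, then for each $\varepsilon>0$ there is $r>0$ with*

$$\Phi(x,w)\ge v-\varepsilon-\varepsilon\,d(x,a)-r\|w\|\quad\forall(x,w).$$

*Proof.* (i) Suppose that $(x_k)$ is bounded, $w_k\to0$ and $\Phi(x_k,w_k)\le v-\varepsilon$ for some $\varepsilon>0$. The sets

$$D_j=\{x:\Phi(x,w)\le v-\varepsilon\text{ for some }w\text{ with }\|w\|\le1/j\}$$

decrease, are convex by (3), and each contains some $x_k$. Let $x$ lie in all their closures. Then $(x,0)$ is a limit of points at which $\Phi\le v-\varepsilon$. Hence $\Phi(x,0)\le v-\varepsilon$, contradicting optimality.

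(ii) By stability there is $\delta>0$ such that $\Phi(x,w)\ge v-\varepsilon$ whenever $d(x,a)\le1$ and $\|w\|\le\delta$. For any other $(x,w)$, put $t=1/\max\{d(x,a),\|w\|/\delta\}<1$. By (1) and (3),

$$v-\varepsilon\le\Phi([a,x]^a_t,tw)\le(1-t)v+t\Phi(x,w).$$

Thus $\Phi(x,w)\ge v-\varepsilon/t$, and $r=\varepsilon/\delta$ works. $\square$

The next lemma produces linear multipliers even when the distance is not convex. Under (H), put $c=1$ if the distance is locally convex, and $c=3^{\dim W}$ otherwise.

**Lemma 3.4.** *Assume (H). Let $\theta:W\to\mathbb R$ be continuous and convex, and let $\sigma\ge0$. Suppose that $(\bar x,\bar w)\in\operatorname{dom}\Phi$ minimizes $\Phi(x,w)+\sigma d(x,\bar x)+\theta(w)$. Then there is $w^*\in\partial\theta(\bar w)$ with*

$$\Phi(x,w)+\langle w^*,w-\bar w\rangle+c\sigma d(x,\bar x)\ge\Phi(\bar x,\bar w)\quad\forall(x,w).\tag{5}$$

*Proof.* Write $\bar\Phi=\Phi(\bar x,\bar w)$. The set $S=\partial\theta(\bar w)$ is nonempty, convex and weak\* compact, and its support function is the directional derivative $\theta'(\bar w;\cdot)$.

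For $(x,w)\in\operatorname{dom}\Phi$ and $t\in(0,1)$, put $x^t=[\bar x,x]^{\bar x}_t$ and $w^t=\bar w+t(w-\bar w)$. By (1) and (3),

$$\Phi(x^t,w^t)-\bar\Phi\le t(\Phi(x,w)-\bar\Phi),\qquad d(x^t,\bar x)\le t\,d(x,\bar x).\tag{6}$$

Compare the minimum with the value at $(x^t,w^t)$, divide by $t$ and let $t\downarrow0$. This gives

$$\Phi(x,w)+\sigma d(x,\bar x)+\theta'(\bar w;w-\bar w)\ge\bar\Phi\quad\forall(x,w).\tag{7}$$

For $(x,w)\in\operatorname{dom}\Phi$, let $S(x,w)$ be the set of those $w^*\in S$ that satisfy the inequality in (5) at $(x,w)$. These sets are convex and weak\* compact, and (6) shows that $S(x^t,w^t)\subseteq S(x,w)$. We must find a point common to all of them.

It suffices to show that $S(x_1,w_1),\dots,S(x_N,w_N)$ intersect in the following two situations.

1. The distance is locally convex and $N$ is arbitrary. Here we use compactness. By the inclusion above, we may assume that all $x_i$ lie within the radius $\rho$ of Definition 2.1 from $\bar x$.
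2. The distance is not locally convex and $N\le\dim W+1$. Here we use Helly's theorem.

Suppose that these $N$ sets do not intersect. Define

$$f_i(w^*)=\Phi(x_i,w_i)+\langle w^*,w_i-\bar w\rangle+c\sigma d(x_i,\bar x)-\bar\Phi .$$

The compact convex set $\{(f_1(w^*),\dots,f_N(w^*)):w^*\in S\}$ then misses $\mathbb R^N_+$. Strict separation gives weights $\lambda_i\ge0$ with sum 1 such that, for $w=\sum_i\lambda_iw_i$,

$$\sum_i\lambda_i\Phi(x_i,w_i)+c\sigma\sum_i\lambda_id(x_i,\bar x)+\theta'(\bar w;w-\bar w)<\bar\Phi.\tag{8}$$

Discard the zero weights. Put $u_1=x_1$ and $u_j=[u_{j-1},x_j]^{\bar x}_{t_j}$, where $t_j=\lambda_j/(\lambda_1+\dots+\lambda_j)$. By induction, the last point $u$ satisfies

$$\Phi(u,w)\le\sum_i\lambda_i\Phi(x_i,w_i),\qquad d(u,\bar x)\le c\sum_i\lambda_id(x_i,\bar x).$$

The first inequality comes from (3). For the second, in situation 1 all $u_j$ stay within the radius $\rho$, and no factor is lost. In situation 2, inequality (2) is used at most $N-1\le\dim W$ times.

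Now (8) contradicts (7) at $(u,w)$. $\square$

We turn to the sequential conditions:

$$\left\{\begin{array}{l}
\exists(x_n,y_n,z_n)\in D\times\operatorname{dom}s\times(-C),\ \exists(y_n^*,z_n^*)\in K^+\times C^+,\\[2pt]
y_n^*\in\partial s(y_n),\quad\langle z_n^*,z_n\rangle=0\quad\forall n\in\mathbb N,\\[2pt]
\big|\nabla\big((y_n^*F)+(z_n^*G)+\delta_M\big)\big|(x_n)\to0,\\[2pt]
x_n\to a,\quad y_n-F(x_n)\to0,\quad z_n-G(x_n)\to0,\quad s(y_n)\to s(F(a)),\\[2pt]
\langle y_n^*,y_n-F(a)\rangle-\langle z_n^*,G(a)\rangle\to0,\\[2pt]
\langle y_n^*,F(x_n)-F(a)\rangle+\langle z_n^*,G(x_n)-G(a)\rangle\to0.
\end{array}\right.\tag{9}$$

For such sequences we write

$$w_n=(F(x_n)-y_n,\,G(x_n)-z_n),\qquad w_n^*=(y_n^*,z_n^*).$$

The additional properties are

$$\left\{\begin{array}{l}
\langle w_n^*,w_n\rangle\ge(1-\frac1n)\|w_n^*\|\|w_n\|\quad\forall n\in\mathbb N,\\[2pt]
s(F(a))-s(y_n)\ge(1-\frac1n)\|w_n^*\|\|w_n\|\quad\forall n\in\mathbb N,\\[2pt]
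\|w_n^*\|\to\Lambda,\\[2pt]
\text{if }\Lambda>0,\text{ then }w_n\ne0\text{ and }s(y_n)<s(F(a))\quad\forall n\in\mathbb N.
\end{array}\right.\tag{10}$$

**Theorem 3.5.** *Assume (H), and consider the following statements.*

*(a) $a$ is an optimal solution of $(P_s)$.*

*(b) $a$ is stable.*

*(c) Condition (9) holds.*

*(d) Condition (9) holds with sequences that also satisfy (10).*

*Then (b), (c) and (d) are equivalent and imply (a). If $X$ is reflexive, all four statements are equivalent.*

*Proof.* In view of Lemma 3.3(i), only (c)$\Rightarrow$(b) and (b)$\Rightarrow$(d) need proof.

Let $\sigma_n$ denote the slope in (9), and let $\alpha_n$ and $\gamma_n$ denote the expressions in its last two lines, in that order. Since $\langle z_n^*,z_n\rangle=0$,

$$\gamma_n-\alpha_n=\langle w_n^*,w_n\rangle.\tag{11}$$

*(c)$\Rightarrow$(b).* For large $n$ the slope $\sigma_n$ is finite, and Lemma 3.2 gives

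$$\Phi(x,w)+\langle w_n^*,w\rangle\ge s(y_n)+\gamma_n-\alpha_n-\sigma_nd(x,x_n)\quad\forall(x,w).\tag{12}$$

Insert $(x'_k,w'_k)$, where $(x'_k)$ is bounded and $w'_k\to0$. Letting first $k\to\infty$ and then $n\to\infty$ proves stability.

Inequality (12) also shows that a weak\* cluster point of a bounded subsequence of $(w_n^*)$ is a KKT multiplier. Hence all sequences as in (9) satisfy

$$\liminf_n\|w_n^*\|\ge\Lambda.\tag{13}$$

*(b)$\Rightarrow$(d).* If $\Phi\ge v$ everywhere, then $0$ is a KKT multiplier. In that case take $x_n=a$, $y_n=F(a)$, $z_n=G(a)$ and $w_n^*=0$.

Assume from now on that $\Phi(x',w')<v$ for some $(x',w')$, so that $\Lambda>0$. Fix $\varepsilon\in(0,1/2]$ so small that $\Phi(x',w')+2\varepsilon d(x',a)<v$.

*Step 1: a penalized problem.* Let $r$ correspond to $\varepsilon^2$ in Lemma 3.3(ii), and put $R=\max\{1,r^2/\varepsilon^2\}$. Since $r\|w\|\le\frac R4\|w\|^2+\varepsilon^2$,

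$$\Phi(x,w)\ge v-2\varepsilon^2-\varepsilon d(x,a)-\tfrac R4\|w\|^2\quad\forall(x,w).\tag{14}$$

Define

$$h(x,w)=\Phi(x,w)+2\varepsilon d(x,a)+\tfrac R2\|w\|^2 .$$

By (14), $h\ge v-2\varepsilon^2$. By (1) and (3), for $(x,w)\in\operatorname{dom}\Phi$ and $t\in(0,1)$,

$$h([a,x]^a_t,tw)\le v-t\big(v-\Phi(x,w)-2\varepsilon d(x,a)\big)+t^2\tfrac R2\|w\|^2.\tag{15}$$

Taking $(x',w')$ and a small $t$, we see that $\beta:=v-\inf h$ lies in $(0,2\varepsilon^2]$.

Let $r'$ correspond to $\min\{\beta/4,\varepsilon\}$ in Lemma 3.3(ii). Then $h(x,w)\ge v-\beta/4-r'\|w\|$. Consequently, $h(x,w)\le v-\beta/2$ implies $\|w\|\ge\delta:=\beta/(4r')$. Put

$$\eta=\min\{\beta/2,\ \varepsilon R\delta,\ \varepsilon^2R\delta^2/2\},$$

and note that $\eta\le\varepsilon$.

Apply Ekeland's principle to $h$ with this $\eta$, using the sum metric on $X\times W$. We obtain a point $(\bar x,\bar w)$ with $h(\bar x,\bar w)\le\inf h+\eta\le v-\beta/2$. Write $\bar\Phi=\Phi(\bar x,\bar w)$ and $B=R\|\bar w\|^2$. From (14) we get $\varepsilon d(\bar x,a)+B/4\le2\varepsilon^2$, and therefore

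$$d(\bar x,a)\le2\varepsilon,\quad B\le8\varepsilon^2,\quad\delta\le\|\bar w\|\le3\varepsilon,\quad v-4\varepsilon^2\le\bar\Phi<v.\tag{16}$$

*Step 2: decrease of the objective.* Put $A=v-\bar\Phi-2\varepsilon d(\bar x,a)$, so that $h(\bar x,\bar w)=v-A+B/2$. This value exceeds $\inf h$ by at most $\eta\le\varepsilon^2B/2$. Using (15) at $(\bar x,\bar w)$ with $t=1-\varepsilon$, we find

$$\varepsilon A\ge\tfrac12(2\varepsilon-\varepsilon^2)B-\eta\ge\varepsilon(1-\varepsilon)B .$$

Hence

$$v-\bar\Phi\ge A\ge(1-\varepsilon)B.\tag{17}$$

*Step 3: the multiplier.* By Ekeland's inequality and the triangle inequality, $(\bar x,\bar w)$ minimizes

$$\Phi(x,w)+3\varepsilon d(x,\bar x)+\theta(w),\qquad\theta(w)=\tfrac R2\|w\|^2+\eta\|w-\bar w\|.$$

Lemma 3.4 provides $w^*\in\partial\theta(\bar w)$ satisfying (5) with $\sigma=3\varepsilon$. By the subdifferential sum rule, $w^*=\xi+\zeta$, where

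$$\|\xi\|=R\|\bar w\|,\qquad\langle\xi,\bar w\rangle=B,\qquad\|\zeta\|\le\eta\le\varepsilon R\|\bar w\|.$$

Thus $\|w^*\|\|\bar w\|\le(1+\varepsilon)B$ and $\langle w^*,\bar w\rangle\ge(1-\varepsilon)B$. Together with (16) and (17), this yields

$$\min\{\langle w^*,\bar w\rangle,\ v-\bar\Phi\}\ge(1-2\varepsilon)\|w^*\|\|\bar w\|,\qquad\|w^*\|\|\bar w\|\le12\varepsilon^2.\tag{18}$$

*Step 4: the sequences.* Carry out Steps 1–3 for sufficiently small numbers $\varepsilon_n\le1/(2n)$, and call the resulting elements $x_n,w_n,w_n^*$. Define $y_n,z_n$ by $w_n=(F(x_n)-y_n,G(x_n)-z_n)$. Then $s(y_n)=\Phi(x_n,w_n)$.

Lemma 3.2 gives the first two lines of (9), together with $\sigma_n\le3c\varepsilon_n$. The fourth line of (9) and the last line of (10) follow from (16). The first two lines of (10) follow from (18), which also shows that $\langle w_n^*,w_n\rangle\to0$.

Since $y_n^*\in\partial s(y_n)$ and $\langle z_n^*,G(a)\rangle\le0$, we have $\alpha_n\ge s(y_n)-v$. By Lemma 2.3,

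$$\gamma_n=L_{w_n^*}(x_n)-L_{w_n^*}(a)\le\sigma_nd(x_n,a).$$

So (11) gives

$$s(y_n)-v\le\alpha_n\le\sigma_nd(x_n,a)-\langle w_n^*,w_n\rangle .$$

Therefore $\alpha_n\to0$, and then $\gamma_n\to0$. This proves (9).

Finally, if $\Lambda<+\infty$, the definition of $\Lambda$ gives $v-s(y_n)\le\Lambda\|w_n\|$. As $w_n\ne0$, the second line of (10) implies $(1-1/n)\|w_n^*\|\le\Lambda$. Together with (13), this shows $\|w_n^*\|\to\Lambda$, whether or not $\Lambda$ is finite. $\square$

**Remark 1.** By (13), the limit of the norms in (10) is the smallest possible. In particular, the multipliers in (d) are bounded exactly when a KKT multiplier exists. They also satisfy $\|w_n^*\|\|w_n\|\to0$.

For any sequences as in (9), the inequalities $0\le-\langle z_n^*,G(a)\rangle\le\alpha_n+v-s(y_n)$ show that $\langle z_n^*,G(a)\rangle\to0$.

**Remark 2.** Hypothesis (H) is used only in Lemma 3.4. We do not know whether Theorem 3.5 remains true without it.

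### 3.1. The Case of a Banach Space

Let $X$ be a Banach space with line segments as the interpolation. By Lemma 2.3 and the sum rule, $|\nabla L_{w^*}|(x)\le\sigma$ holds exactly when $\partial L_{w^*}(x)$ contains an element of norm at most $\sigma$. After finitely many terms are discarded, the slope condition in (9) therefore becomes

$$\exists x_n^*\in\partial\big((y_n^*F)+(z_n^*G)+\delta_M\big)(x_n),\qquad\|x_n^*\|\to0.\tag{19}$$

With this replacement, (9) is the system in [7, Theorem 3.3].

**Corollary 1.** *Assume one of the following.*

*(i) $X$ is a reflexive Banach space.*

*(ii) $X$ is a dual Banach space, $M$ is weak\* closed, $(y^*F)$ is weak\* lower semicontinuous for every $y^*\in K^+$, and $\operatorname{epi}_CG$ is closed for the product of the weak\* and norm topologies.*

*Then $a$ is optimal if and only if (9) holds with the slope condition replaced by (19). In this case the sequences can be chosen to satisfy (10).*

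*Proof.* In case (i), apply Theorem 3.5. In case (ii), the formula in the proof of Lemma 3.1 shows that $\Phi$ is lower semicontinuous for the product of the weak\* and norm topologies. Bounded sequences in $X$ have weak\* cluster points, so optimal solutions are stable. Theorem 3.5 applies again. $\square$

### 3.2. The Case of a Nonlinear Space

Proposition 2.4 and Theorem 3.5 give the following result.

**Corollary 2.** *The statements (a)–(d) of Theorem 3.5 are equivalent in each of these settings.*

*(i) $Y$ and $Z$ are arbitrary Banach spaces, and $X$ is a complete CAT(0) space, a complete connected finite-dimensional Riemannian manifold, or $\mathcal P_2(H)$ with generalized geodesics.*

*(ii) $Y$ and $Z$ are finite-dimensional, and $X$ is a proper geodesic space or $\mathcal P_2(H)$ with geodesics.*

In the next example the feasible set is not convex for the linear structure of measures, and no KKT multiplier exists.

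**Example 1.** Let $X=M=\mathcal P_2(\mathbb R^2)$, $Y=Z=\mathbb R$, $K=C=\mathbb R_+$ and $s(y)=y$. Put

$$F(\nu)=-\int\varrho_\nu^{2/3}\,du,\qquad G(\nu)=\tfrac12\iint|u-u'|^2\,d\nu(u)\,d\nu(u'),$$

where $\varrho_\nu$ is the density of the absolutely continuous part of $\nu$. The function $F$ is lower semicontinuous and convex along a suitable choice of geodesics ([17] and [1, Section 9.3]). The variance $G$ is continuous and convex along all geodesics.

The feasible points are the Dirac measures, and $F$ vanishes on them. Let $a$ be the Dirac measure at $0$.

If $\nu^\tau$ is the dilation of $\nu$ by the factor $\tau>0$, then $F(\nu^\tau)=\tau^{2/3}F(\nu)$ and $G(\nu^\tau)=\tau^2G(\nu)$. So $F+z^*G$ takes negative values for every $z^*\ge0$, and $\Lambda=+\infty$.

Let $\mu$ have density $\varrho(u)=\frac2\pi(1+|u|^2)^{-3}$, and put $\kappa=\frac23(\frac\pi2)^{1/3}$. By convexity of $t\mapsto-t^{2/3}$,

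$$-\varrho_\nu^{2/3}\ge-\varrho^{2/3}-\kappa(1+|u|^2)(\varrho_\nu-\varrho).$$

Integrating this for centered $\nu$ and using translation invariance, we see that $\mu$ minimizes $F+\kappa G$. By scaling, $\mu^\tau$ minimizes $F+\kappa\tau^{-4/3}G$. Hence (9) holds with

$$x_n=\mu^{1/n},\quad y_n=F(x_n),\quad z_n=0,\quad y_n^*=1,\quad z_n^*=\kappa n^{4/3}.$$

Indeed, all the slopes vanish, and both $F(x_n)$ and $z_n^*G(x_n)$ are of order $n^{-2/3}$.

### 3.3. The Role of Reflexivity

An example in $\ell^1$ showing that sequential conditions can fail without reflexivity is given in [5, Example 3.6]. We show that the metric notion of Definition 2.2 is necessary within a large class of spaces.

Following [10], call an interpolation *conical* if it does not depend on the base point, $[x,x]_t=x$, and

$$d([x_0,x_1]_t,[x_0',x_1']_t)\le(1-t)d(x_0,x_0')+t\,d(x_1,x_1').$$

In this case the distance to any nonempty convex set is a convex function. In particular, (H) holds.

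**Theorem 3.6.** *Let $X$ be complete with a conical interpolation. Then every optimal solution with finite value of every problem $(P_s)$ on $X$ satisfies (9) if and only if $X$ is reflexive.*

*Proof.* Sufficiency is contained in Theorem 3.5.

Suppose that $X$ is not reflexive. Take decreasing convex sets $D_k$ that meet one bounded set and whose closures have no common point. The functions $\varphi_k=\operatorname{dist}(\cdot,D_k)$ are convex and 1-Lipschitz. Their supremum $\varphi$ is finite, 1-Lipschitz and strictly positive. By Ekeland's principle, some point $a$ minimizes $\varphi+\frac12d(\cdot,a)$.

Take $M=X$, $Z=\{0\}$, $G=0$ and $Y=\ell^2$ with its positive cone. Define

$$F(x)=\Big(2^{-k}\big(\varphi_k(x)+\tfrac12d(x,a)\big)\Big)_{k\ge1},\qquad s(y)=\sup_k2^ky_k .$$

These data satisfy the standing assumptions, and $s(F(x))=\varphi(x)+\frac12d(x,a)$. So $a$ is optimal, with $v=\varphi(a)>0$.

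Choose $x_k\in D_k$ with $d(x_k,a)\le\frac32v$. Let $p_k$ be $F(x_k)$ with its first $k$ coordinates replaced by zero. Then $p_k\to0$. Since $\varphi_j(x_k)=0$ for $j\le k$,

$$\Phi(x_k,(p_k,0))=\tfrac12d(x_k,a)\le\tfrac34v .$$

Thus $a$ is not stable, and (9) fails by Theorem 3.5. $\square$

## 4. Sequential Conditions for Vector Optimization Problems

Keep the assumptions of Section 3 on $X$, $M$, $F$ and $G$. Suppose in addition that $X$ is reflexive and that (H) holds. Consider

$$(P_v)\qquad\operatorname*{v-min}_{\substack{x\in M\\ G(x)\in-C}}F(x).$$

A feasible point $a\in\operatorname{dom}F$ is *efficient* if every feasible $x$ with $F(x)\le_KF(a)$ satisfies $F(x)=F(a)$.

We assume that there is $\lambda\in K^+$ with $\langle\lambda,k\rangle>0$ for all $k\in K\setminus\{0\}$, and we fix such a functional. Linear scalarization, as used in [7, Theorem 4.5], reaches only the properly efficient solutions. To reach all efficient solutions we add the classical constraint $F(x)\le_KF(a)$; see [3].

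**Theorem 4.1.** *Under these assumptions, a feasible point $a\in\operatorname{dom}F$ is efficient if and only if*

$$\left\{\begin{array}{l}
\exists x_n\in D,\ \exists\lambda_n\in\lambda+K^+,\ \exists z_n^*\in C^+,\quad x_n\to a,\\[2pt]
\big|\nabla\big((\lambda_nF)+(z_n^*G)+\delta_M\big)\big|(x_n)\to0,\\[2pt]
\langle\lambda_n,F(x_n)-F(a)\rangle+\langle z_n^*,G(x_n)\rangle\to0.
\end{array}\right.\tag{20}$$

*Moreover, $a$ minimizes $(\lambda F)$ over the feasible set if and only if (20) holds with $\lambda_n=\lambda$ for all $n$.*

*Proof.* An efficient point $a$ solves $(P_s)$ for $s=\langle\lambda,\cdot\rangle+\delta_{F(a)-K}$. This function is proper, convex, lower semicontinuous and $K$-increasing, and all its subgradients lie in $\lambda+K^+$. Theorem 3.5 and Remark 1 give (20) with $\lambda_n=y_n^*$. If $a$ minimizes $(\lambda F)$, the same argument with $s=\langle\lambda,\cdot\rangle$ gives $\lambda_n=\lambda$.

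Conversely, assume (20) and let $\sigma_n$ be the slope appearing there. For feasible $x\in\operatorname{dom}F$ and large $n$, Lemma 2.3 and $\langle z_n^*,G(x)\rangle\le0$ give

$$\langle\lambda_n,F(x)-F(a)\rangle\ge\langle\lambda_n,F(x_n)-F(a)\rangle+\langle z_n^*,G(x_n)\rangle-\sigma_nd(x,x_n).$$

The right side tends to $0$. If $\lambda_n=\lambda$ for all $n$, it follows that $a$ minimizes $(\lambda F)$.

In general, if $F(x)\le_KF(a)$, the left side is at most $\langle\lambda,F(x)-F(a)\rangle$. This number is therefore nonnegative, and strict positivity of $\lambda$ forces $F(x)=F(a)$. $\square$
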